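# Invex Programs Near Convexity: Lower Bounds for First Order Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** An invex function satisfies the gradient inequality of convexity with $y-x$ replaced by a kernel $\eta(y,x)$. We show that Nesterov's rate is lost as soon as the kernel, which may depend on the objective, is allowed to differ from $y-x$ by any fixed relative amount $\delta>0$. For an explicit $q(\delta)\in(0,1)$, every method with exact values and gradients has worst-case error $\Omega(k^{-2+q})$ after $k$ queries on such smooth problems. Strongly invex problems with condition number $\kappa$ require $\Omega(\kappa^{1/(2-q)}\log(1/\varepsilon))$ queries. Here $q\sim\delta/10$ as $\delta\to0$ and $q\to1$ as $\delta\to\infty$, so the exponents of invex gradient descent cannot be improved uniformly in $\delta$. The bounds hold for deterministic methods in dimension proportional to the number of queries, and for randomized methods in $\ell^2$. We do not determine the optimal exponent for fixed $\delta$.

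## 1 Introduction

Invex functions are the differentiable functions whose stationary points are all global minima (Hanson, 1981; Ben-Israel and Mond, 1986). Barik, Sra and Honorio (2023) proposed to minimize them by solving $\eta(x_{k+1},x_k)=-h\nabla f(x_k)$ at each step. Assuming a triangle inequality for $\eta$, they obtained an $O(1/k)$ rate, and a linear rate under strong invexity. They asked whether their assumptions can be weakened, and under what conditions their method can be accelerated.

A natural condition to try is that $\eta(y,x)$ be uniformly close to $y-x$. Their rates survive under this condition without the triangle inequality. We prove that Nesterov's rate does not survive, however close the kernel is.

**Related work.** For smooth convex functions the optimal rate is $\Theta(1/k^2)$ (Nemirovski and Yudin, 1983; Nesterov, 2004). Quasar convexity rescales $x^*-x$ by a constant and preserves this exponent (Hinder et al., 2020). Gradient descent is optimal among deterministic methods under the PL inequality (Yue et al., 2023) and other forms of gradient domination (Masiha et al., 2026). Those classes impose no closeness to convexity, so their lower bounds do not apply to ours. Negative curvature also obstructs acceleration (Hamilton and Moitra, 2021; Criscitiello and Boumal, 2022), on balls whose geometry moves further from Euclidean as $\kappa$ grows.

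The closest result we know is due to Vasin and Gasnikov (2026). For convex quadratics observed through gradients with relative error $\delta<1$, they prove a lower bound of order $k^{-2+(2/\pi)\arcsin\delta}$ for linear-span methods. Their oracle is a nonsymmetric linear field, which is not the gradient of any function. Our oracle is exact, returns function values, and may be used without a span restriction. Every quadratic in our class is convex, so a nonlinear mechanism is needed.

We borrow several standard tools:

- the max-type function of Nemirovski and Yudin (1983), smoothed as in Guzmán and Nemirovski (2015);
- hidden coordinates and dead zones (Woodworth and Srebro, 2016; Carmon et al., 2020);
- geometrically shrinking blocks (Yue et al., 2023).

The new ingredient is to weight each coordinate by a power of the norm of its tail. This changes the complexity exponent, while Hardy's inequality bounds the loss of convexity independently of the dimension.

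**Summary of contributions**

1. We define the distortion of a kernel and check that invex gradient descent keeps its rates under bounded distortion (Propositions 2.3 and 3.1).
2. We prove lower bounds polynomially worse than the convex ones for every distortion $\delta>0$, in high dimension (Theorem 3.2).
3. We show that their exponents tend to those of invex gradient descent as $\delta\to\infty$ (Corollary 3.3).

| | Error after $k$ queries | Queries, strongly convex/invex |
|---|---|---|
| Convex ($\delta=0$) | $\Theta(k^{-2})$ | $\Theta(\kappa^{1/2}\log\frac1\varepsilon)$ |
| Distortion $\delta$, gradient descent | $O(k^{-1})$ | $O(\kappa\log\frac1\varepsilon)$ |
| **Distortion $\delta$, any method** | $\Omega(k^{-2+q(\delta)})$ | $\Omega(\kappa^{1/(2-q(\delta))}\log\frac1\varepsilon)$ |

*Table 1: Dimension-free rates for smooth unconstrained problems. Constants may depend on $\delta$.*

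## 2 Invexity with bounded distortion

We work in a Euclidean space or in $\ell^2$. A differentiable $f$ is $\eta$-invex if $f(y)\ge f(x)+\langle\eta(y,x),\nabla f(x)\rangle$ for all $x,y$. Following Barik et al. (2023), it is $\mu$-strongly $\eta$-invex if $\frac\mu2\|\eta(y,x)\|^2$ can be added on the right. It is $L$-smooth with respect to $\eta$ if the reverse inequality holds after adding $\frac L2\|\eta(y,x)\|^2$.

**Definition 2.1 (Distortion).** A kernel has distortion at most $\delta$ if $\|\eta(y,x)-(y-x)\|\le\delta\|y-x\|$ for all $x,y$.

**Definition 2.2 (Function class).** For $\delta>0$ and $0\le\mu\le L$, the class $\mathcal F(\delta,\mu,L)$ consists of the functions with an $L$-Lipschitz gradient and a minimizer $x^*$ such that, for all $x,y$,
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle-\delta\|\nabla f(x)\|\|y-x\|+\tfrac\mu2\|y-x\|^2. \tag{1}$$

By Cauchy–Schwarz and its equality case, (1) with $\mu=0$ holds exactly when $f$ is invex for some kernel of distortion at most $\delta$. One can choose a kernel suited to invex gradient descent. Put $G=\|\nabla f(x)\|$ and
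$$\eta(y,x)=y-x-\beta\,\frac{\nabla f(x)}G,\qquad 
\beta=\begin{cases}L\|y-x\|^2/G&\text{if }L\|y-x\|\le\min(\delta,\frac12)\,G,\\ \delta\|y-x\|&\text{otherwise,}\end{cases} \tag{2}$$
with $\eta(y,x)=y-x$ when $G=0$.

**Proposition 2.3 (An explicit kernel).** Let $f\in\mathcal F(\delta,\mu,L)$ with $\delta\ne1$, and put $L_\eta=(3+4\delta)L/\min(\frac12,|1-\delta|)^2$. The kernel (2) has distortion at most $\delta$, and:

1. $f$ is $\mu(1+\delta)^{-2}$-strongly $\eta$-invex and $L_\eta$-smooth with respect to $\eta$.
2. The update $\eta(y,x)=-h\nabla f(x)$ is solvable for $0<h\le2/L_\eta$.
3. If $\delta<1$, then for all $x,y,z$,
$$\|\eta(y,z)\|^2\le\frac{1+9\delta}{(1-\delta)^2}\big(\|\eta(x,z)\|^2+\|\eta(y,x)\|^2\big)-2\langle\eta(y,x),\eta(z,x)\rangle .$$

The triangle inequality of Barik et al. requires coefficient exactly $1$ on $\|\eta(x,z)\|^2$. Our instances satisfy the relaxed version in item 3 when $\delta<1$. We claim no lower bound under the exact version.

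A *first order method* chooses each query as a measurable function of a random seed and the earlier answers $(f(x),\nabla f(x))$. Its output counts as a query. One query at $x$ determines the whole map $\eta(\cdot,x)$ in (2), so the model includes methods that evaluate or invert this map.

The initial point is $0$. We write
$$f^*=f(x^*),\qquad M=\|x^*\|,\qquad D=\sup\{\|x-x^*\|:f(x)\le f(0)\}.$$

## 3 Limits of first order algorithms

### 3.1 Convergence of invex gradient descent

The usual descent argument gives the benchmark.

**Proposition 3.1 (Rates without the triangle inequality).** In the setting of Proposition 2.3, invex gradient descent with $h=1/L_\eta$ satisfies
$$f(x_k)-f^*\le\min\Big\{\frac{2(1+\delta)^2L_\eta D^2}{k},\ \Big(1-\frac{\mu}{(1+\delta)^2L_\eta}\Big)^k(f(0)-f^*)\Big\}.$$
For every $\delta>0$, ordinary gradient descent satisfies the same bound with $L$ in place of $L_\eta$.

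### 3.2 Lower bounds

Define
$$q=q(\delta)=\frac{2\delta}{\delta+\sqrt{\delta^2+400}}\in(0,1),\qquad\text{equivalently}\qquad\delta=\frac{10q}{\sqrt{1-q}}. \tag{3}$$
The second form gives $q\ge\delta/11$ for $\delta\le1$, and $q\ge1-100/\delta^2$ for all $\delta$.

**Theorem 3.2 (Lower bound).** Let $\delta,L>0$, let $k,m\ge1$ be integers, and put $C=30000$. Consider a randomized first order method on $\ell^2$, or a deterministic one in dimension at least $5mk$. There are $\mu>0$ and $f\in\mathcal F(\delta,\mu,L)$ with
$$\frac L\mu\le\frac{Ck^{2-q}}{\sqrt{1-q}}$$
and $M>0$ such that, with probability at least $9/10$, each of the first $mk$ queries $x$ satisfies
$$f(x)-f^*\ge4^{-m}\max\Big\{\frac{f(0)-f^*}2,\ \frac{LM^2}{Ck^{2-q}}\Big\}.$$

**Corollary 3.3.** For the methods of Theorem 3.2, the following hold in the worst case with probability at least $9/10$.

1. *(Invex functions.)* On $\mathcal F(\delta,0,L)$, the error after $k$ queries is at least
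$$\max\Big\{\frac{LM^2}{4C},\ \frac{\sqrt{1-q}\,LD^2}{16C}\Big\}\,k^{-2+q}.$$
2. *(Strongly invex functions.)* Let $\kappa\ge C/\sqrt{1-q}$ and $\varepsilon\le1/10$. On $\mathcal F(\delta,L/\kappa,L)$, reducing the initial gap by a factor $\varepsilon$ takes $\Omega\big((\kappa\sqrt{1-q})^{1/(2-q)}\log\frac1\varepsilon\big)$ queries, with an absolute implied constant.
3. *(Large distortion.)* For every $s>0$ there is a finite $\delta$ for which neither the rate $O(LD^2/k^{1+s})$ nor the complexity $O(\kappa^{1-s}\log\frac1\varepsilon)$ is attainable.

Item 1 rules out $O(LM^2/k^2)$ even when $\delta$ tends to zero with $k$, provided $\delta\log k\to\infty$. It also holds in terms of $D$, so the slowdown does not come from large sublevel sets.

## 4 The hard instance

Fix
$$\alpha=\frac q2,\qquad H=\frac32-\alpha,\qquad\gamma=\frac\alpha H,\qquad n=4k,\qquad a=\frac1{4\sqrt n}.$$
Then $0<\gamma<\alpha<\frac12$ and $H(1+\gamma)=\frac32$.

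### 4.1 A chain weighted by its tails

For $z\in\mathbb R^n_+$, put $\bar z_i=(z_i-a)_+$ and
$$\omega_j(z)=\Big(1+\sum_{i\ge j}\bar z_i^2\Big)^{1/2},\qquad\varphi_j(z)=j+z_j\,\omega_j(z)^\gamma,\qquad T(z)=\min\{n,\varphi_1(z),\dots,\varphi_n(z)\}.$$
Let $J(z)=\{j:\varphi_j(z)=T(z)\}$ be the active set.

With $\gamma=0$ this would be the classical concave chain. Reaching level $t$ then requires $z_j\ge t-j$, which is at distance of order $t^{3/2}$. With the weights, $z_j$ of order $(t-j)^{1-\alpha}$ suffices, at distance of order $t^H$. (The limiting profile $\sqrt{t-j}$ is that of Bourgain's (1986) embedding of trees.) The first lemma shows that tails cannot be much shorter.

**Lemma 4.1 (Growth of tails).** Let $z\in\mathbb R^n_+$ and $t=T(z)$.

1. For every index $j\le t$, we have $t-j\le\frac32\omega_j(z)^{1/H}$.
2. If $J(z)=\{j_1>j_2>\cdots\}$, then $\omega_{j_i}(z)^{-\gamma}\le(2i/5)^{-\alpha}$.
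3. If $j\in J(z)$, then $z_j\le\frac32n^{1-\alpha}$.

The next lemma is the main step. The weights vary by a power of $n$, yet $T$ is concave up to a relative error that does not depend on $n$.

**Lemma 4.2 (Near concavity).** Let $y,z\in\mathbb R^n_+$. For $j\in J(z)$, let $\lambda_j\ge0$ and $u_j=\lambda_j\omega_j(z)^\gamma$. Then
$$\sum_{j\in J(z)}\lambda_j\big(T(y)-T(z)-\langle\nabla\varphi_j(z),y-z\rangle\big)\le\theta\,\|u\|\,\|y-z\|,\qquad\theta=\frac{13\alpha}{\sqrt{1-2\alpha}}.$$

### 4.2 Joining and smoothing the chains

Put
$$B=3n^{1-\alpha},\qquad\mu_0=\frac{\sqrt{1-2\alpha}}{36}\,n^{2\alpha-2},\qquad\sigma_b=2^{-b}.$$
Split $x\in\mathbb R^{mn}$ into blocks $x^0,\dots,x^{m-1}\in\mathbb R^n$, and let $z^b(x)=x^b/\sigma_b+\frac a2\mathbf 1$. Let $K$ be the box on which every $z^b$ lies in $[0,B]^n$. Let $x^*$ be its corner at which every $z^b$ equals $B\mathbf 1$. Define
$$W_b=\sum_{l<b}\sigma_l^2\Big(\frac n2+\mu_0\big(B-\tfrac a2\big)\sum_{i=1}^nz_i^l\Big)\quad(0\le b\le m),\qquad\psi_{bj}=W_b+\sigma_b^2\varphi_j(z^b)\quad(b<m).$$
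We call $W_m$ and the $\psi_{bj}$ the *pieces*, and write $\tau$ for their minimum. The hard function is the Moreau envelope
$$f(x)=\min_{w\in K}\big\{g(w)+12\|x-w\|^2\big\},\qquad g(w)=\frac{\mu_0}2\|w\|^2-\tau(w). \tag{4}$$
Let $\mu=24\mu_0/(24+\mu_0)$.

**Lemma 4.3 (Membership).** The function (4) belongs to $\mathcal F(\delta,\mu,52)$ and is minimized at $x^*$. Moreover, $\|x^*\|^2\le12n^{3-q}$ and $f(0)-f^*\le n$.

Number the coordinates by $r=bn+j$, and call $r$ a *checkpoint* if $1\le j\le k$. There are $mk$ checkpoints.

**Lemma 4.4 (Hidden coordinates).** Let $r$ be a checkpoint, $\epsilon_0=a\sigma_{m-1}/2$, and $O_r=\{x:|x_i|<\epsilon_0\text{ for all }i\ge r\}$. On $O_r$, the function $f(x)-\frac\mu2\|x\|^2$ depends only on $x_1,\dots,x_r$, and $f(x)-f^*\ge4^{-m}n/2$.

## 5 Conclusion and future work

No relative neighbourhood of the convex kernel supports Nesterov's dimension-free rate. As the neighbourhood grows, the optimal exponents tend to those of invex gradient descent. For fixed $\delta$, we have placed the optimal exponent of $1/k$ only in the interval $[1,2-q(\delta)]$, and its value remains open. Our kernel depends on the objective through its gradient. It would be interesting to know whether a single kernel of small distortion, shared by all objectives, can obstruct acceleration.

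## A The explicit kernel

**Proof of Proposition 2.3.** Write $d=y-x$. Items 1 and 2 are immediate when $G=0$, so let $G>0$. Both cases of (2) give
$$\beta\le\delta\|d\|,\qquad\|\eta\|\ge\min(\tfrac12,|1-\delta|)\|d\|,\qquad\beta G\le(1+2\delta)L\|d\|^2.$$
Let $R=f(y)-f(x)-\langle\nabla f(x),d\rangle$. Then $|R|\le\frac L2\|d\|^2$ and
$$f(y)-f(x)-\langle\eta,\nabla f(x)\rangle=R+\beta G.$$
This is at least $\frac\mu2\|d\|^2$, because $\mu\le L$ in the first case of (2) and by (1) in the second. It is at most $\frac12(3+4\delta)L\|d\|^2$. Item 1 follows.

For item 2, take $y=x-s\nabla f(x)/G$, so that $\eta=-(s+\beta)\nabla f(x)/G$. If $\delta\le\frac12$, then $s+\beta$ increases continuously from $0$ to $\infty$. Otherwise it is continuous on $[0,G/(2L)]$ and reaches $3G/(4L)>2G/L_\eta$.

For item 3, expand $\|y-z\|^2$ around $x$, and put $S=\|x-z\|^2+\|y-x\|^2$. Replacing $\|y-z\|^2$ by $\|\eta(y,z)\|^2$ costs at most $2(2\delta+\delta^2)S$. Replacing the cross term costs at most $(2\delta+\delta^2)S$. Finally, $(1-\delta)^2S\le\|\eta(x,z)\|^2+\|\eta(y,x)\|^2$. ∎

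**Proof of Proposition 3.1.** Let $e_k=f(x_k)-f^*$ and $G_k=\|\nabla f(x_k)\|$. Smoothness gives $e_{k+1}\le e_k-G_k^2/(2L_\eta)$. Taking $y=x^*$ in (1) gives both $e_k\le(1+\delta)DG_k$ and $2\mu e_k\le(1+\delta)^2G_k^2$. By the first bound, $1/e_k$ increases by at least $1/(2(1+\delta)^2L_\eta D^2)$ per step. The second gives the linear rate. The same argument applies to ordinary gradient descent with step $1/L$. ∎

## B Proofs of the lemmas and the main theorem

### Proof of Lemma 4.1

Since $\omega_i$ is nonincreasing in $i$, we have $z_i\ge(t-i)\omega_j^{-\gamma}$ for $j\le i\le t$. Also $\|z_{\ge j}\|\le\|\bar z_{\ge j}\|+\frac14$, so $\|z_{\ge j}\|^2\le\frac{17}{16}\omega_j^2$. Therefore
$$\frac{(t-j)^3}3\le\sum_{j\le i\le t}(t-i)^2\le\frac{17}{16}\omega_j^{2+2\gamma}=\frac{17}{16}\omega_j^{3/H}.$$
This proves item 1, because $51/16<(3/2)^3$.

Active indices are at most $t$, so $t-j_i\ge i-1$. Item 1 and $\omega_{j_i}\ge1$ give $i\le\frac52\omega_{j_i}^{1/H}$, which is item 2.

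For active $j$, item 1 gives $z_j=(t-j)\omega_j^{-\gamma}\le(\frac32)^\alpha(t-j)^{1-\alpha}$, which implies item 3. ∎

### Proof of Lemma 4.2

Write $\omega_j=\omega_j(z)$, $\omega_j'=\omega_j(y)$, $t=T(z)$, $s=T(y)$, $d=y-z$ and $\Delta=\|d\|$. Assume $\Delta>0$. Note that $\omega_j'\le\omega_j+\Delta$.

*Step 1: Hardy's inequality.* For $v\in\mathbb R^n$, let $A_j(v)=\omega_j^{-2}\sum_{i\ge j}\bar z_iv_i$. Then $|A_j(v)|\le\|v\|$, and
$$\sum_j\bar z_j^2A_j(v)^2\le4\|v\|^2. \tag{5}$$
This is the weighted Hardy inequality (Hardy et al., 1952), whose proof we recall. With $\omega_{n+1}=1$ and $A_{n+1}=0$, we have $\bar z_jv_j=\omega_j^2A_j-\omega_{j+1}^2A_{j+1}$. Hence
$$2A_j\bar z_jv_j\ge\bar z_j^2A_j^2+\omega_j^2A_j^2-\omega_{j+1}^2A_{j+1}^2.$$
Summing over $j$ and applying Cauchy–Schwarz gives (5).

*Step 2: Reduction.* Differentiation gives $\langle\nabla\varphi_j(z),d\rangle=\omega_j^\gamma(d_j+\gamma z_jA_j(d))$. For active $j$ we have $z_j=(t-j)\omega_j^{-\gamma}$. The sum in the lemma therefore equals
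$$\sum_{j\in J(z)}u_j\big(E_j-\gamma z_jA_j(d)\big),\qquad E_j=(s-j)\omega_j^{-\gamma}-y_j. \tag{6}$$
By (5) and $z_j\le\bar z_j+a$, the vector $(z_jA_j(d))_j$ has norm at most $\frac94\Delta$.

It remains to bound the positive $E_j$. If $E_j>0$, then $s>j$. Since $y_j\ge(s-j)(\omega_j')^{-\gamma}$, we also have $\omega_j'>\omega_j$ and
$$E_j\le(s-j)\big(\omega_j^{-\gamma}-(\omega_j')^{-\gamma}\big)\le y_j\big((\omega_j'/\omega_j)^\gamma-1\big). \tag{7}$$

*Step 3: Long tails.* Consider the active $j$ with $E_j>0$ and $\omega_j\ge\Delta$. Put $\rho_j=\omega_j'/\omega_j-1$. Then $\rho_j\le\min(1,\Delta)$, and
$$\rho_j\le\frac{(\omega_j')^2-\omega_j^2}{2\omega_j^2}\le A_j(\bar y-\bar z)+\frac{\Delta^2}{2\omega_j^2}.$$
By (7), $E_j\le\gamma y_j\rho_j$. Using $y_j\le\bar z_j+a+|d_j|$, we obtain
$$E_j/\gamma\le\bar z_j|A_j(\bar y-\bar z)|+\frac{\Delta^2\bar z_j}{2\omega_j^2}+a\Delta+|d_j|.$$
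The set of all indices with $\omega_j\ge\Delta$ is an initial segment $1,\dots,l$. We have $\bar z_l^2/\omega_l^4\le\omega_l^{-2}$, and $\bar z_j^2/\omega_j^4\le\omega_{j+1}^{-2}-\omega_j^{-2}$ for $j<l$. Thus $\sum_{j\le l}\bar z_j^2/\omega_j^4\le2/\Delta^2$. Together with (5), this bounds the Euclidean norm of these $E_j$ by
$$\gamma\big(2+2^{-1/2}+\tfrac14+1\big)\Delta\le4\alpha\Delta.$$

*Step 4: Short tails.* Consider the active $j$ with $E_j>0$ and $\omega_j<\Delta$. Put $Z=(2\Delta)^{1/H}$, so that $\omega_j'\le Z^H$. Lemma 4.1(1) at $y$ gives $s-j\le\frac32Z$. If $j=j_i$, then (7) and Lemma 4.1(2) give
$$E_{j_i}\le\tfrac32Z\big((2i/5)^{-\alpha}-Z^{-\alpha}\big)_+.$$
The right side is nonincreasing in $i$. The sum of squares of these $E_j$ is therefore at most
$$\frac94Z^2\cdot\frac52\int_0^Z(\xi^{-\alpha}-Z^{-\alpha})^2\,d\xi=\frac{45}8Z^{2H}\frac{2\alpha^2}{(1-\alpha)(1-2\alpha)}\le\frac{90\alpha^2\Delta^2}{1-2\alpha}.$$

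Apply Cauchy–Schwarz in (6). The lemma follows from $\sqrt{16+90}+\frac94<13$. ∎

### Proof of Lemma 4.3

*Step 1: The minimizer.* Since $\mu_0B^2\le\frac14$, each bracket in the definition of $W_b$ lies in $[\frac n2,\frac{3n}4]$ on $K$. Hence, on $K$,
$$\tfrac n2\sigma_b^2\le W_{b+1}-W_b\le W_m-W_b\le n\sigma_b^2. \tag{8}$$
It follows that $\tau\le W_b+\sigma_b^2T(z^b)$ for each $b$. If $\psi_{bj}$ attains the minimum $\tau$, then equality holds and $j\in J(z^b)$.

With $i=n-j+1$, we have $\omega_j(B\mathbf 1)^2\ge i(B-a)^2\ge i^{2H}$. So $\varphi_j(B\mathbf 1)\ge j+Bi^\alpha>n$, and (8) gives $\tau(x^*)=W_m(x^*)$. Since $W_m$ is affine with gradient $\mu_0x^*$,
$$g(w)-g(x^*)=\tfrac{\mu_0}2\|w-x^*\|^2+W_m(w)-\tau(w)\ge0. \tag{9}$$
Thus $x^*$ minimizes both $g$ and $f$, and $f^*=g(x^*)\ge-n$. Also $f(0)\le g(0)\le0$ and $\|x^*\|^2\le\frac43nB^2=12n^{3-q}$.

*Step 2: Smoothness.* The gradient of $\omega_j^\gamma$ is locally Lipschitz and has norm at most $\gamma$. Its Hessian has norm at most $2\gamma\omega_j^{\gamma-2}$ almost everywhere. As $0\le z_j\le2\omega_j$, the gradient of $\varphi_j$ is Lipschitz on $\mathbb R_+^n$ with constant $6\gamma\le3$. The same holds for every piece on $K$, so $g+\frac32\|\cdot\|^2$ is convex on $K$.

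We use the following standard fact (Rockafellar and Wets, 1998). If $g+\frac\rho2\|\cdot\|^2$ is closed, proper and convex and $\ell>\rho$, then $\min_w\{g(w)+\frac\ell2\|x-w\|^2\}$ has a unique minimizer $P(x)$. The map $P$ is $\ell/(\ell-\rho)$-Lipschitz, and the minimum value has gradient $\ell(x-P(x))$. Here $P$ is $\frac87$-Lipschitz, so $\nabla f$ is $52$-Lipschitz.

*Step 3: The gradient controls the multipliers.* Fix $x$, and let $w=P(x)$ and $p=\nabla f(x)$. Optimality in (4) gives
$$p=\mu_0w-\lambda_*\nabla W_m-\sum_{b,j}\lambda_{bj}\nabla\psi_{bj}(w)+\nu, \tag{10}$$
where $\lambda$ is a probability vector on the active pieces and $\nu$ is an outer normal to $K$ at $w$. Put $u_{bj}=\sigma_b\lambda_{bj}\,\omega_j(z^b(w))^\gamma$. We claim that
$$\|u\|\le\tfrac54\|p\|. \tag{11}$$

Let $\Lambda_b=\lambda_*+\sum_{l>b}\sum_j\lambda_{lj}$. Suppose $\lambda_{bj}>0$. Lemma 4.1(3) gives $z_j^b(w)\le B/2$, so $\nu_j^b\le0$ and $w_j^b\le\frac12(x^*)_j^b$. All partial derivatives of the $\varphi_i$ are nonnegative, so (10) yields
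$$u_{bj}\le-p_j^b+\mu_0\big(\tfrac12-\Lambda_b\big)(x^*)_j^b .$$
If every $\Lambda_b\ge\frac12$, then (11) follows. Otherwise let $c$ be the first block with $\Lambda_c<\frac12$. Then
$$\|u\|\le\|p\|+\frac{\mu_0}2\Big(nB^2\sum_{b\ge c}\sigma_b^2\Big)^{1/2}\le\|p\|+\sqrt3\,\mu_0n^H\sigma_c .$$
By Lemma 4.1(2), in each block $\sum_{j\in J}\omega_j^{-2\gamma}\le S:=\frac52n^{1-2\alpha}/(1-2\alpha)$. Cauchy–Schwarz gives
$$\frac12<\sum_{b\le c}\sum_j\lambda_{bj}\le\|u\|\Big(S\sum_{b\le c}\sigma_b^{-2}\Big)^{1/2}\le\frac{2\sqrt S}{\sqrt3\,\sigma_c}\|u\|.$$
Consequently
$$\sqrt3\,\mu_0n^H\sigma_c\le4\mu_0n^H\sqrt S\,\|u\|=\tfrac19\sqrt{5/2}\,\|u\|\le\tfrac15\|u\|,$$
which proves (11).

*Step 4: Inequality (1).* Let $w'=P(y)$ and $d=w'-w$. If $\psi_{bj}$ is active at $w$, Step 1 gives
$$\tau(w')-\tau(w)\le\langle\nabla W_b,d\rangle+\sigma_b^2\big(T(z^b(w'))-T(z^b(w))\big).$$
If $W_m$ is active, then $\tau(w')-\tau(w)\le\langle\nabla W_m,d\rangle$. Average these inequalities with the weights $\lambda$, and apply Lemma 4.2 in each block. The total error is at most $\theta\sum_b\|u^b\|\|d^b\|\le\theta\|u\|\|d\|$. By (10), (11) and $\langle\nu,d\rangle\le0$,
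$$g(w')-g(w)-\langle p,d\rangle\ge\tfrac{\mu_0}2\|d\|^2-\tfrac54\theta\|p\|\|d\|.$$
Expanding the squares in (4), and using $\|d\|\le\frac87\|y-x\|$, we get
$$\begin{aligned}f(y)-f(x)-\langle p,y-x\rangle&=g(w')-g(w)-\langle p,d\rangle+12\|y-x-d\|^2\\&\ge\tfrac\mu2\|y-x\|^2-\tfrac{10}7\theta\|p\|\|y-x\|.\end{aligned}$$
Finally, $\frac{10}7\theta\le20\alpha/\sqrt{1-2\alpha}=\delta$ by (3). ∎

### Proof of Lemma 4.4

Let $r=bn+j$ and $x\in O_r$. Define $g_r$ like $g$, with two changes. Keep only the pieces $\psi_{li}$ with $ln+i\le r$, and omit the coordinates after $r$ from the tails $\omega_i$. Let $w$ minimize $g_r+12\|x-\cdot\|^2$ on $K$.

This problem separates in the coordinates after $r$. There $w_i=24x_i/(24+\mu_0)$, and the corresponding $z$-coordinates lie in $(0,a)$. The optimal value is therefore a function of $x_1,\dots,x_r$ plus $\frac\mu2\sum_{i>r}x_i^2$.

Write $z=z^b(w)$. With the truncated tails, $\omega_j\le1+\bar z_j$. For $i\le j$,
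$$\partial_j\varphi_i(z)\le\omega_j^\gamma+\gamma z_i\omega_i^{\gamma-2}\bar z_j\le1+2\bar z_j .$$
If $\bar z_j>0$, optimality in coordinate $r$ gives
$$24\sigma_b\bar z_j\le(24+\mu_0)w_r-24x_r\le\sigma_b(1+2\bar z_j).$$
So in all cases $\bar z_j\le1/22$, and $\varphi_j(z)\le j+\frac12$.

On $K$, every discarded piece is at least $W_b+\sigma_b^2(j+1)$. For the pieces in block $b$ this follows from $\varphi_i\ge i$. For the others it follows from (8) and $n/2\ge j+1$. Near $w$, the omitted coordinates also contribute nothing to the tails. Hence $g=g_r$ near $w$ in $K$.

Thus $w$ is a local minimizer of the strongly convex problem (4), and so it is the global one. This proves the first claim. By (9) and (8),
$$f(x)-f^*\ge W_m(w)-\tau(w)\ge\sigma_b^2\big(\tfrac n2-k-\tfrac12\big)\ge\sigma_b^2\,\tfrac n8\ge4^{-m}\,\tfrac n2 .\qquad∎$$

### Proof of Theorem 3.2

Multiplying the objective by a constant, we may assume $L=52$. Let $f$ be the function (4) and $\tilde f=f-\frac\mu2\|\cdot\|^2$. For orthonormal vectors $e_1,\dots,e_{mn}$ in the method's space, define
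$$F(v)=\tilde f\big(\langle e_1,v\rangle,\dots,\langle e_{mn},v\rangle\big)+\tfrac\mu2\|v\|^2 .$$
This is the direct sum of $f$ and the quadratic $\frac\mu2\|\cdot\|^2$. So $F\in\mathcal F(\delta,\mu,52)$, with the same initial gap and the same $M$ as $f$.

Let $r_1<\dots<r_{mk}$ be the checkpoints, and put $r_0=0$. Let $F_i$ be obtained from $F$ by setting the arguments of $\tilde f$ after position $r_i$ to zero. Simulate the method, answering its $i$-th query $v_i$ according to $F_i$. Then $v_i$ depends only on the seed and on $e_1,\dots,e_{r_{i-1}}$, so we can choose the vectors inductively.

*Deterministic methods.* For $r_{i-1}<l\le r_i$, choose $e_l$ orthogonal to $v_1,\dots,v_i$ and to the earlier vectors. Choose the remaining vectors orthogonal to all $mk$ queries and to the earlier vectors. Dimension $mn+mk=5mk$ suffices.

*Randomized methods on $\ell^2$.* Take standard basis vectors with increasing indices. The coordinates of $v_i$ tend to zero for every seed. So there is a deterministic $N_i$ such that, with probability at least $1-1/(10mk)$, all coordinates of $v_i$ beyond $N_i$ are smaller than $\epsilon_0$ in absolute value. Choose every $e_l$ with $l>r_{i-1}$ beyond $N_i$. These choices do not depend on the seed.

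In both cases, with probability at least $9/10$, we have $|\langle e_l,v_i\rangle|<\epsilon_0$ for all $i\le mk$ and $l\ge r_i$. On this event, Lemma 4.4 shows that $F=F_i$ near $v_i$. By induction, the simulation coincides with the actual run on $F$. The same lemma gives $F(v_i)-F^*\ge4^{-m}n/2$ for every $i\le mk$.

It remains to compare constants. By Lemma 4.3 and $n^{2-q}\le16k^{2-q}$,
$$F(0)-F^*\le n,\qquad LM^2\le624\,n^{3-q}\le\tfrac n2\,Ck^{2-q},$$
and
$$\frac L\mu=52\Big(\frac1{\mu_0}+\frac1{24}\Big)\le\frac{1875\,n^{2-q}}{\sqrt{1-q}}\le\frac{Ck^{2-q}}{\sqrt{1-q}} .\qquad∎$$

### Proof of Corollary 3.3

The class $\mathcal F(\delta,\mu,L)$ grows as $\mu$ decreases.

For item 1, take $m=1$. Inequality (1) at $x=x^*$ gives $f(0)-f^*\ge\mu D^2/2$, and the theorem gives both bounds.

For item 2, take $k=\lfloor(\kappa\sqrt{1-q}/C)^{1/(2-q)}\rfloor$, and let $m$ be the largest integer with $4^{-m}/2>\varepsilon$.

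Item 3 follows from items 1 and 2, since $q(\delta)\to1$ as $\delta\to\infty$. ∎
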